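# The Price of Approaching the Barankin Bound in the Sparse Signal in Noise Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—For an $S$-sparse vector of length $N$ in white Gaussian noise, the Barankin bound is known for every bias function, and small experiments show hard thresholding close to the bound for its own bias. We determine the cost of such closeness as $N/S\to\infty$. Call an estimator $\rho$-efficient if, at every $S$-sparse vector, its total variance is at most $\rho$ times the Barankin bound for its own bias function. For $\rho$ bounded away from 1, we find the smallest worst-case mean squared error of a $\rho$-efficient estimator, with the exact leading constant. For fixed $S$ and $\rho$, it is of order $\log^2N$, whereas the minimax risk is of order $\log N$. For fixed $S$, every asymptotically minimax estimator exceeds its Barankin bound somewhere by a factor of at least $N^{6-4\sqrt2-o(1)}$, and this exponent is sharp. For fixed $\rho>1$, efficiency is asymptotically free if and only if $S\log S/\log N\to\infty$. For componentwise estimators, it is free if and only if $S\ge N^{2/3-o(1)}$.**

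***Index Terms*—Sparsity, denoising, Barankin bound, minimum variance estimation, minimax risk, hard thresholding, Hoeffding decomposition.**

## I. Introduction

In the *sparse signal in noise model* (SSNM), a deterministic vector $x$ is to be recovered from

$$y=x+n,\qquad n\sim\mathcal N(0,\sigma^2I),\qquad x\in\mathcal X_S, \tag{1}$$

where $\mathcal X_S$ consists of the vectors in $\mathbb R^N$ with at most $S$ nonzero entries. Both $S\ge1$ and $\sigma$ are known. By rescaling, we take $\sigma=1$.

Schmutzhard, Jung, and Hlawatsch [1] found the minimum variance attainable at a given point under a prescribed bias function, i.e., the Barankin bound [2]. A full account is in [3]. The estimator attaining the bound depends on the point, and in the unbiased case with $S<N$ no estimator attains it everywhere [4]. With a well-chosen bias, however, one estimator can come close everywhere. In the experiment of [1, Sec. VI], with $N=5$ and $S=1$, the variance of hard thresholding at level 4 cannot be told apart from its Barankin bound. Thresholding is also known to be asymptotically minimax [5], [6]. This raises the question whether an estimator can have both properties.

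We answer this question by finding the asymptotic trade-off between the two properties as $N/S\to\infty$, over all estimators and hence all bias functions. For example, let $S=1$ and fix $\rho>1$. If the variance must stay within a factor $\rho$ of the Barankin bound, the best worst-case mean squared error (MSE) rises from $2\log N$ to $\log^2N/\log\rho$, to first order. The comparisons in [1], [3] concern particular estimators. To our knowledge, no trade-off valid for all estimators was known.

The lower bound comes from two opposing estimates of the variance at the origin. A small MSE forces this variance to be large. Inequalities of that kind are due to Brown and Low [7] and, for the SSNM, to Derumigny and Schmidt-Hieber [8]; we prove a version with the sharp exponent. The main new step is that closeness to the Barankin bound forces the same variance to be small. We show this using the Hoeffding decomposition [9].

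Section II collects the facts we need, and Section III develops the tools for the lower bound. Section IV states and proves the trade-off. Section V solves the same problem for componentwise estimators, and Section VI gives a numerical illustration.

## II. Review of Minimum Variance and Minimax Estimation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $y_K$ for a subvector, and $1_K$ for an indicator vector. For an estimator $F=F(y)$, let $\|F\|_x^2\triangleq\mathsf E_x|F|^2$ and $v(F;x)\triangleq\|F-\mathsf E_xF\|_x^2$. All limits are taken as $\nu\triangleq N/S\to\infty$.

### A. Risk and Efficiency

The *risk* of $F$ is $R(F)\triangleq\sup_{x\in\mathcal X_S}\mathsf E_x|F-x|^2$. It is known [5], [6, Ch. 8], also for bounded $S$, that

$$\inf_F R(F)\sim 2S\log\nu. \tag{2}$$

The Barankin bound for the bias function of $F$ is

$$L(F;x)\triangleq\inf\big\{v(\tilde F;x)\;\big|\;\mathsf E_{x'}\tilde F=\mathsf E_{x'}F\ \ \forall x'\in\mathcal X_S\big\}.$$

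We call $F$ *$\rho$-efficient* if

$$v(F;x)\le\rho\,L(F;x)<\infty\qquad\forall x\in\mathcal X_S,$$

and we denote by $R_\rho$ the infimum of $R(F)$ over all $\rho$-efficient estimators. Uniformly minimum variance estimators correspond to $\rho=1$.

Both $S$ and $\rho$ may depend on $N$, but we assume $\rho\ge\rho_0$ for a constant $\rho_0>1$. In the proofs, $\epsilon\in(0,1/10]$ is fixed and tends to zero at the end. Implied constants may depend on $\epsilon$ and $\rho_0$, and all error terms are uniform in $x$.

### B. The Barankin Bound

Let $K$ be a set of exactly $S$ indices containing the support of $x$, and put

$$g(x)\triangleq1-\prod_{j\in K}\big(1-e^{-x_j^2}\big).$$

This is the factor in [1, Eq. (16)] after telescoping. We use three facts.

1.) By its definition, $\sqrt{L(\cdot\,;x)}$ is a seminorm bounded by $\sqrt{v(\cdot\,;x)}$. It depends only on the mean function on $\mathcal X_S$.

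2.) If $F$ depends only on $y_{K^c}$, then

$$L(F;x)\le g(x)\,v(F;x). \tag{3}$$

To see this, center $F$ and multiply it, as in [1], by $1-\prod_{j\in K}u_j$, where $u_j\triangleq1-e^{-x_jy_j-x_j^2/2}$. At any $x'\in\mathcal X_S$, either $F$ or some $u_j$ has mean zero, so the mean function is unchanged. Since $\mathsf E_xu_j=\mathsf E_xu_j^2=1-e^{-x_j^2}$, the variance is multiplied by $g(x)$.

3.) Suppose $F_j$ depends only on $y_K$ for $j\in K$, and only on $y_j$ for $j\notin K$. Let $v_1$ and $v_2$ be the total variances at $x$ of these two groups of components. Then

$$v(F;x)=v_1+v_2,\qquad L(F;x)=v_1+g(x)\,v_2. \tag{4}$$

Indeed, $L$ is additive over components. For $j\in K$, completeness of the Gaussian family shows that any competitor has conditional mean $F_j$ given $y_K$, so its variance is no smaller. For $j\notin K$, the formula is [1, Eq. (15)] applied to the centered component; see also [3, Sec. VIII].

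### C. The Critical Amplitude

Define $\xi>0$ by

$$1-\big(1-e^{-\xi^2}\big)^S=1/\rho. \tag{5}$$

Then $\log\rho\le\xi^2\le\log(S\rho)$, and $\xi^2=\log S+O(1)$ for fixed $\rho$. There is a constant $c=c(\epsilon,\rho_0)>0$ such that

$$\rho\,g(x)\le1-c\quad\text{if }x=(1+\epsilon)\xi\,1_K, \tag{6}$$

$$\rho\,g(x)\ge1+c\quad\text{if }|x_j|>\xi/(1+\epsilon)\text{ for at most }cS\text{ indices }j. \tag{7}$$

To verify this, put $\kappa=e^{\xi^2-a^2}$ with $a=(1+\epsilon)^{\pm1}\xi$. Then $\kappa$ is bounded away from 1. By Bernoulli's inequality, $1-e^{-a^2}$ is at least $(1-e^{-\xi^2})^\kappa$ if $\kappa<1$, and at most this value if $\kappa>1$. Hence $g\le1-(1-1/\rho)^\kappa$ in (6), and $g\ge1-(1-1/\rho)^{(1-c)\kappa}$ in (7). Finally, $\rho[1-(1-1/\rho)^s]$ decreases in $\rho$ for $s<1$ and increases for $s>1$, so it suffices to check $\rho=\rho_0$.

### D. Hard Thresholding

For scalar $y$, let $h_T(y)\triangleq y\,\mathbb 1\{|y|>T\}$ and $\omega_T\triangleq\mathsf E_0h_T^2$, with $T\ge2$. The standard Gaussian tail bounds give

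$$\tfrac12Te^{-T^2/2}\le\omega_T\le Te^{-T^2/2}, \tag{8}$$

$$\mathsf P_x(|y|>T)\ge\frac{e^{aT-a^2/2}}{4T^2}\,\omega_T\qquad\text{if }0\le a\le\min\{|x|,T\}. \tag{9}$$

Furthermore, for every $x$,

$$v(h_T;x)\ge\tfrac12\mathsf P_x(|y|>T). \tag{10}$$

Indeed, call the probability $P$. Comparing two independent copies of $y$ gives $v\ge T^2P(1-P)$. Integration by parts gives $\operatorname{cov}(h_T(y),y)\ge P$, and hence $v\ge P^2$.

## III. Change of Measure and Orthogonal Decomposition

### A. Two Inequalities

*Lemma 1:* Let $y\sim\mathcal N(z,I_k)$ and $0<\theta\le1/2$.

1.) If $|\mathsf E_zG|\ge\alpha$ and $\|G\|_z\le\beta$ with $\beta\ge1$, then

$$\|G\|_0^2\ge(\alpha/\beta)^{2/\theta}e^{-(1+\theta)|z|^2/2}. \tag{11}$$

2.) Let $W\ge0$ satisfy $\mathsf E_zW\le A(8M+2|z|^2)$ for all $z\in\mathbb R^k$. Let $a>0$, $t\ge a/(1-\theta)$, and $\Lambda\triangleq e^{at-a^2/2}$. Then

$$\mathsf E_{(a,\dots,a)}W\le\Lambda^k\,\mathsf E_0W+\Lambda e^{-(1-\theta)t^2/2}\Big(\frac{e^{\theta a^2}}{\sqrt\theta}\Big)^kA\Big(8M+\frac{2k}\theta\Big). \tag{12}$$

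*Proof:* Let $\ell_z(y)=e^{z^Ty-|z|^2/2}$. Hölder's inequality with exponents $2/\theta$, $2/(1-\theta)$, and $2$ gives

$$\mathsf E_0\{|G|\ell_z\}\le\|G\|_0^\theta\,\|G\|_z^{1-\theta}\,\big(\mathsf E_0\ell_z^{1+\theta}\big)^{1/2}.$$

Since $\mathsf E_0\ell_z^{1+\theta}=e^{\theta(1+\theta)|z|^2/2}$, (11) follows.

For the second part, average the hypothesis over $z\sim\mathcal N(0,(1/\theta-1)I)$ to obtain

$$\mathsf E_0\big\{We^{(1-\theta)|y|^2/2}\big\}\le\theta^{-k/2}A(8M+2k/\theta).$$

Where $\max_jy_j\le t$, we have $\ell_{(a,\dots,a)}\le\Lambda^k$. Elsewhere, $\ell_{(a,\dots,a)}e^{-(1-\theta)|y|^2/2}$ is a product of $k$ factors, each at most $e^{\theta a^2}$, one of which is at most $\Lambda e^{-(1-\theta)t^2/2}$. Adding the two contributions gives (12). ∎

### B. The Hoeffding Decomposition

Let $M\triangleq R(F)<\infty$ and $G\triangleq F-\mathsf E_0F$. Since $|\mathsf E_0F|\le\sqrt M$, we have $\|G\|_x\le2\sqrt M+|x|$ on $\mathcal X_S$. Let $\mathsf E^j$ integrate out $y_j\sim\mathcal N(0,1)$. Then

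$$G=\sum_{B\subseteq\{1,\dots,N\}}G_B,\qquad G_B\triangleq\prod_{j\in B}(1-\mathsf E^j)\prod_{j\notin B}\mathsf E^j\,G.$$

The term $G_B$ depends only on $y_B$ and has mean zero in each of these variables. The terms are orthogonal at $x=0$, and $G_\emptyset=0$. The quantity we will estimate is

$$V\triangleq\sum_{|B|\le S}\|G_B\|_0^2.$$

We have $\mathsf E_xG_B=0$ unless $B$ lies in the support of $x$. Hence the terms with $|B|>S$ do not affect the mean on $\mathcal X_S$, and $L(F;0)\le V$.

Now let $|C|\le S$, and let $z$ be supported in $C$. Expanding $\prod_{j\in C}(1-\mathsf E^j)G=\sum_{B\supseteq C}G_B$ gives $2^{|C|}$ partial averages of $G$. By Jensen's inequality, each has $\|\cdot\|_z$-norm at most $2\sqrt M+|z|$. The terms $G_B$ with $B\supseteq C$ are orthogonal conditionally on $y_C$, so

$$\sum_{B\supseteq C}\|G_B\|_z^2\le4^{|C|}\big(2\sqrt M+|z|\big)^2. \tag{13}$$

Finally, let $\langle\cdot\rangle$ denote the average over all $S$-element sets $K$. A given $C$ lies in $K$ with probability at most $(S/N)^{|C|}$, and $\sum_{C\subseteq K}S^{-|C|}\le e$. For any numbers $b_C$, the Cauchy–Schwarz inequality therefore gives

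$$\Big\langle\Big(\sum_{\emptyset\ne C\subseteq K}b_C\Big)^2\Big\rangle\le e\sum_{1\le|C|\le S}\Big(\frac{S^2}N\Big)^{|C|}b_C^2. \tag{14}$$

## IV. The Minimum Risk of Efficient Estimators

*Theorem 1:* Let $N/S\to\infty$ and $\rho\ge\rho_0>1$. With $\xi$ given by (5), put

$$\tau\triangleq\max\Big\{\sqrt{2\log N},\ \frac{\log N}\xi-\frac\xi2\Big\}.$$

Then

$$R_\rho\sim R^*\triangleq2S\log(N/S)+\tau^2-2\log N. \tag{15}$$

Three consequences follow by substitution.

1.) For fixed $\rho>1$,

$$R_\rho\sim2S\log(N/S)+\frac{\log^2N}{\xi^2}.$$

For $S=1$, this is $R_\rho\sim\log^2N/\log\rho$.

2.) For fixed $\rho>1$, $R_\rho$ is asymptotic to the minimax risk (2) if and only if $S\log S/\log N\to\infty$.

3.) For fixed $S$ and $\rho=N^r$ with fixed $0<r\le6-4\sqrt2\approx0.343$,

$$R_\rho\sim\Big(2(S-1)+\frac{(2-r)^2}{4r}\Big)\log N.$$

The coefficient equals $2S$ only at $r=6-4\sqrt2$. Thus, for fixed $S$, an asymptotically minimax estimator can be $\rho$-efficient only if $\rho\ge N^{6-4\sqrt2-o(1)}$, and $\rho=N^{6-4\sqrt2}$ is attainable.

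In the proof, we pass to subsequences so that each case distinction holds for all $N$. Note that $\tau=O(\log N)$, and that the second entry of the maximum is the larger one precisely when $\xi\le\xi_0\triangleq(2-\sqrt2)\sqrt{\log N}$. In that case,

$$\xi\tau=\log N-\xi^2/2\ge0.8\log N. \tag{16}$$

### A. The Lower Bound

If $S>\log^{11}N$ or $\xi\ge\xi_0$, then $R^*\sim2S\log\nu$ and (2) suffices. So assume $S\le\log^{11}N$ and $\xi<\xi_0$, which gives $R^*\sim2(S-1)\log N+\tau^2$. Let $F$ be $\rho$-efficient. We may assume $M=R(F)\le R^*$. Put $\theta\triangleq(\log N)^{-1/2}$.

*Lemma 2:* Under these assumptions, $\log V\ge-[M/2-S\log N]_+-o(R^*)$.

*Proof:* Let $b=(\sqrt M+1)/\sqrt S$ and $x=b1_K$. The bias has norm at most $\sqrt M$, so $|\mathsf E_xG-\mathsf E_{-x}G|\ge2$. Hence $|\mathsf E_{\pm x}G|\ge1$ for one of the signs, and then $|\mathsf E_{\pm x}G_B|\ge2^{-S}$ for some $B\subseteq K$. By (13), $\|G_B\|_{\pm x}\le2^S(3\sqrt M+1)$. Applying (11) in the variables $y_B$ shows that, for every $K$,

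$$\sum_{B\subseteq K}\|G_B\|_0^2\,e^{(1+\theta)b^2|B|/2}\ge\big(4^S(3\sqrt M+1)\big)^{-2/\theta}=e^{-o(R^*)}.$$

The average of the left side over $K$ is at most $V\max\{1,(S/N)e^{(1+\theta)b^2/2}\}^S$. Taking logarithms gives the claim. ∎

*Lemma 3:* Under the same assumptions, $\log V\le\log N-(1-\epsilon)^2\tau^2/2+o(R^*)$.

*Proof:* Put $a=(1+\epsilon)\xi$, $t=(1-\epsilon)\tau$, and $\Lambda=e^{at-a^2/2}$. Then $t\ge a/(1-\theta)$ for large $N$. From $\rho\le e^{\xi^2}$, $\xi<\xi_0$, and (16), we get

$$\rho\,e^{a^2}\le N^{0.76},\qquad\rho\Lambda\le N^{1-0.8\epsilon^2}. \tag{17}$$

We compare the variance and the Barankin bound at $x=a1_K$, on average over $K$.

*The variance.* The variance $v(F;x)$ is at least that of $\mathsf E_x\{G\,|\,y_{K^c}\}$. The Hoeffding component of this conditional mean indexed by $D\subseteq K^c$ is

$$G_D+\sum_{\emptyset\ne C\subseteq K}\mathsf E_x\{G_{C\cup D}\,|\,y_D\}.$$

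By the Cauchy–Schwarz inequality, the term indexed by $C$ has norm at most $e^{a^2|C|/2}\|G_{C\cup D}\|_0$. Keeping only the components with $1\le|D|\le S$, we obtain

$$\sqrt{v(F;x)}\ge\Big(\sum_{D\subseteq K^c,\,|D|\le S}\|G_D\|_0^2\Big)^{1/2}-\sum_{\emptyset\ne C\subseteq K}\alpha_C,$$

where $\alpha_C^2\triangleq e^{a^2|C|}\sum_{B\supseteq C,\,|B|\le2S}\|G_B\|_0^2$.

The mean square of the first term over $K$ is at least $(1-S^2/N)V$. By (14), that of the second is at most

$$e\,\|G\|_0^2\big[(1+S^2e^{a^2}/N)^{2S}-1\big].$$

Efficiency at the origin gives $\|G\|_0^2\le\rho V$, so this is $o(V)$ by (17). Therefore

$$\langle v(F;a1_K)\rangle\ge(1-o(1))V. \tag{18}$$

*The Barankin bound.* Discard the terms $G_B$ with $|B|>S$ and group the others according to $C=B\cap K$. Apply (3) to the group $C=\emptyset$, and bound $\sqrt L$ by $\|\cdot\|_x$ for the other groups. This yields

$$\sqrt{L(F;x)}\le\sqrt{g(x)V}+\sum_{\emptyset\ne C\subseteq K}\beta_C,\qquad\beta_C^2\triangleq\sum_{B\supseteq C,\,|B|\le S}\|G_B\|_{a1_C}^2. \tag{19}$$

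For $|C|=k$, apply (12) to

$$W_C(y_C)\triangleq\sum_{B\supseteq C,\,|B|\le S}\mathsf E_0\{|G_B|^2\,|\,y_C\}.$$

By (13), the hypothesis holds with $A=4^k$. There are at most $N^k$ sets $C$ of size $k$, and $\sum_{|C|=k}\mathsf E_0W_C\le S^kV$. Hence (14) gives

$$\rho\Big\langle\Big(\sum_C\beta_C\Big)^2\Big\rangle\le e\rho V\sum_{k=1}^S\Big(\frac{S^3\Lambda}N\Big)^k+e\rho\Lambda e^{-(1-\theta)t^2/2}\Big(8M+\frac{2S}\theta\Big)\sum_{k=1}^S\Big(\frac{4S^2e^{\theta a^2}}{\sqrt\theta}\Big)^k.$$

By (17), the first term is $o(V)$. The last sum is $e^{o(S\log N)}$, so the second term is at most $\Gamma\triangleq Ne^{-t^2/2+o(R^*)}$.

*Comparison.* Since $\langle v\rangle\le\rho\langle L\rangle$, relations (6), (18), and (19) imply

$$(1-o(1))\sqrt V\le\big(\sqrt{1-c}+o(1)\big)\sqrt V+\sqrt\Gamma.$$

Thus $V=O(\Gamma)$. ∎

By (2), the positive part in Lemma 2 can be dropped at a cost of $o(R^*)$. The two lemmas then give

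$$M\ge2(S-1)\log N+(1-\epsilon)^2\tau^2-o(R^*).$$

Letting $\epsilon\to0$ proves the lower bound in (15).

### B. A Matching Estimator for $S\le\log^{11}N$

If $\xi>\xi_0$, decrease $\rho$ until $\xi=\xi_0$. This leaves $\tau$ unchanged, and the new $\rho$ is at least $e^{\xi_0^2}/S\to\infty$. We may therefore assume (16). Put

$$\lambda\triangleq(1+\epsilon)\sqrt{2\log N},\qquad T\triangleq(1+\epsilon)^2\tau,\qquad q\triangleq T^2-\lambda^2.$$

Let $Z_j\triangleq(y_j^2-\lambda^2)_+$, let $Q_J\triangleq\sum_{j\in J}Z_j$, and let $Q$ be the sum over all indices. Define

$$F_j(y)\triangleq h_\lambda(y_j)\,\mathbb 1\{Q>q\}. \tag{20}$$

This is penalized least squares, with a penalty $\lambda^2$ per nonzero entry and an extra penalty $q$ for any nonzero estimate. Two-level penalties of this kind appear in [10].

*Risk.* We always have $|F_K-y_K|^2\le q+S\lambda^2$. Hence

$$R(F)\le\big(\sqrt{q+S\lambda^2}+\sqrt S\big)^2+N\omega_\lambda\le\big((1+\epsilon)^4+o(1)\big)R^*.$$

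*Reduction to (4).* Fix $x$ and $K$. Let $F^1\triangleq F(y_K,0)$, and let $F^2$ have components $h_T(y_j)$ for $j\notin K$ and zero for $j\in K$. Denote their variances by $v_1$ and $v_2$. Write

$$F=F^1+F^2+\Delta'+\Delta'',\qquad\Delta'\triangleq F(0,y_{K^c})-F^2.$$

We claim that

$$\|\Delta'\|_x^2=o(v_2),\qquad\|\Delta''\|_x^2=o(v_1). \tag{21}$$

Let $p\triangleq\mathsf P_x(Q_K>q)$. For $j\in K$ and given the other observations, $F_j^1$ is hard thresholding of $y_j$ at some level at least $\lambda$. So (10) gives

$$v_1\ge\tfrac12\sum_{j\in K}\mathsf P_x(F_j^1\ne0)\ge p/2.$$

The function $w(s)\triangleq e^{\min\{s,q\}/2}$, $s\ge0$, satisfies $w(s+s')\le w(s)w(s')$ and $\mathbb 1\{s>q\}\le e^{-q/2}w(s)$. Put $m_J\triangleq\mathsf E_x\{w(Q_J)\mathbb 1\{Q_J>0\}\}$. On $(0,\infty)$, the variable $Z_j$ has density

$$\varphi_j(s)=\frac{\cosh\big(x_j\sqrt{\lambda^2+s}\big)}{\sqrt{2\pi(\lambda^2+s)}}\,e^{-(\lambda^2+s+x_j^2)/2}.$$

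For $j\notin K$, this gives $m_{\{j\}}\le\eta/N$, where $\eta\triangleq NT^2e^{-\lambda^2/2}\le T^2N^{-2\epsilon}$. By independence,

$$m_J\le(1+\eta/N)^N-1\le2\eta\qquad\text{for }J\subseteq K^c.$$

For $j\in K$, condition on $u=Q_{K\setminus\{j\}}$ and put $d=(q-u)_+$. The function $\varphi_j(s)e^{s/2}\sqrt{\lambda^2+s}$ is nondecreasing. Comparing $s\le d$ with the points of $[d,d+1]$ gives $\varphi_j(s)e^{s/2}\le Te^{d/2}\mathsf P_x(Z_j>d)$. Consequently,

$$\int_0^\infty w(u+s)\varphi_j(s)\,ds\le(1+T^3)\,e^{q/2}\,\mathsf P_x(Z_j>d).$$

The event $Z_j>d$ implies $Q_K>q$. Averaging over $u$ and summing over $j\in K$ thus yields $m_K\le S(1+T^3)e^{q/2}p$.

Now $\Delta'_j\ne0$ requires $j\notin K$, $\lambda<|y_j|\le T$, $Q_{K^c\setminus\{j\}}>0$, and $Q_{K^c}>q$. With (8), this gives

$$\|\Delta'\|_x^2\le2T^2e^{-q/2}\eta^2=O(T^3\eta)\,v_2.$$

Next, $\Delta''_K\ne0$ requires $0<Q_K\le q<Q$, and then $|\Delta''_K|^2\le ST^2$. For $j\notin K$, $\Delta''_j\ne0$ requires $\lambda<|y_j|\le T$, $Q_K>0$, and $Q>q$. Hence

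$$\|\Delta''\|_x^2\le T^2e^{-q/2}m_K\big[2S\eta+\eta(1+2\eta)\big]=O(S^2T^5\eta)\,v_1.$$

Since $S$ and $T$ are at most polylogarithmic in $N$, (21) follows.

*Efficiency.* The term $\Delta'$ depends only on $y_{K^c}$, so (3) gives $L(\Delta';x)=o(g(x)v_2)$. By (4), (21), and the seminorm property,

$$\frac{v(F;x)}{L(F;x)}\le(1+o(1))\,\frac{v_1+v_2}{v_1+g(x)v_2}.$$

Let $a=\xi/(1+\epsilon)$. If all $|x_j|\le a$, the fraction on the right is at most $1/g(x)\le\rho/(1+c)$ by (7).

Otherwise some $|x_j|>a$, and $p\ge\mathsf P_x(|y_j|>T)$. Then (9), (16), and $e^{\xi^2}\le S\rho$ give

$$\frac{v_1}{v_2}\ge\frac{e^{aT-a^2/2}}{8NT^2}\ge\frac{N^{0.8\epsilon}}{8T^2S\rho}.$$

The fraction is then at most $1+v_2/v_1\le(1/\rho_0+o(1))\rho$. Thus $F$ is $\rho$-efficient for large $N$.

### C. A Matching Estimator for $S>\log^{11}N$

Here $R^*\sim2S\log\nu$, and we replace the switch in (20) by a slowly varying gain. Put

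$$\lambda\triangleq(1+\epsilon)\sqrt{2\log\nu},\qquad T\triangleq\log\nu,\qquad f\triangleq h_\lambda-h_T.$$

For large $\nu$, we have $T>\lambda$. With $U\triangleq\sum_jf(y_j)^2$ and $\psi(s)\triangleq e^{-T^2(1-s/S)_+}$, define

$$F_j(y)\triangleq h_T(y_j)+\psi(U)f(y_j).$$

*Risk.* By (8), $\mu_0\triangleq N\omega_\lambda\le S\lambda\nu^{-2\epsilon}=o(S/T^2)$. Considering $U\ge S$ and $U<S$ separately gives $|F_K-y_K|^2\le S\lambda^2+S$. The other components contribute at most $\mu_0$ to the MSE. Hence $R(F)\le((1+\epsilon)^2+o(1))R^*$.

*Reduction to (4).* Fix $x$, and let $\mu\triangleq\mathsf E_xU\le2ST^2$ and $\bar\psi\triangleq\psi(\mu)$. We compare $F$ with

$$\bar F_j\triangleq\bar\psi\,h_\lambda(y_j)+(1-\bar\psi)\,h_T(y_j).$$

The two summands are nondecreasing in $y_j$ and so are nonnegatively correlated. By (10),

$$v(\bar F_j;x)\ge\max\Big\{\frac{\bar\psi^2\,\mathsf E_xf(y_j)^2}{2T^2},\ \frac{\mathsf P_x(|y_j|>T)}4\Big\}. \tag{22}$$

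Let $X_j$ be the centered version of $(U-f(y_j)^2)/(T^2\sqrt S)$. It is independent of $y_j$. It is a sum of independent centered terms, each bounded by 1, with total variance at most 2. Therefore $\mathsf E_xe^{\pm X_j}\le e^2$.

The function $\log\psi$ is $(T^2/S)$-Lipschitz. With $\delta\triangleq T^4/\sqrt S\le1/2$, it follows that for every $j$,

$$|\psi(U)-\bar\psi|\le\bar\psi\big(e^{\delta(|X_j|+1)}-1\big)\le2\delta\bar\psi\,e^{(|X_j|+1)/2}.$$

Square this, multiply by $f(y_j)^2$, take expectations, and sum over $j$. By (22),

$$\|F-\bar F\|_x^2\le8e^3\delta^2\bar\psi^2\mu=O(T^{10}/S)\,v(\bar F;x)=o\big(v(\bar F;x)\big). \tag{23}$$

*Efficiency.* Apply (4) to $\bar F$. If at least half of the entries of $x_K$ have modulus at most 2, then $1-g(x)\le(1-e^{-4})^{S/2}\to0$.

Otherwise we show that $v_2\le N\omega_T+\bar\psi^2\mu_0$ is $o(v_1)$. By (9) with $a=2$ and (22), $v_1\ge S\nu^2\omega_T/(32e^2T^2)$, so $N\omega_T=o(v_1)$. If $\mu\le S/2$, then $\bar\psi^2\mu_0\le Ne^{-T^2}\le N\omega_T$. If $\mu>S/2$, then (22) gives $v_1\ge\bar\psi^2(S/2-\mu_0)/(2T^2)$, so again $\bar\psi^2\mu_0=o(v_1)$.

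In all cases $L(\bar F;x)\sim v(\bar F;x)$. By (23), $F$ is $(1+o(1))$-efficient. This completes the proof of Theorem 1. ∎

## V. Diagonal Estimators

An estimator is *diagonal* if $F_j(y)=f_j(y_j)$ for arbitrary functions $f_j$. Hard and soft thresholding are examples, and the bias functions are of the type treated in [1, Sec. V]. Let $R_\rho^{\rm d}$ be the infimum of the risk over $\rho$-efficient diagonal estimators.

*Theorem 2:* Fix $\rho>1$ and let $\nu=N/S\to\infty$. Then

$$R_\rho^{\rm d}\sim S\tau_{\rm d}^2,\qquad\tau_{\rm d}\triangleq\frac{\log\nu}\zeta+\frac\zeta2,\qquad\zeta\triangleq\min\big\{\xi,\sqrt{2\log\nu}\big\}.$$

Hard thresholding attains this risk asymptotically.

*Proof:* Note that $\sqrt{2\log\nu}\le\tau_{\rm d}=O(\log\nu)$.

*Upper bound.* Apply $h_T$ with $T=(1+\epsilon)^2\tau_{\rm d}$ to each entry. The risk is at most $S(T+1)^2+N\omega_T\sim ST^2$. Let $a=\zeta/(1+\epsilon)$. If at most $cS$ entries of $x$ exceed $a$ in modulus, then $v\le\rho L$ by (4) and (7). Otherwise (9) and (10) give

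$$\frac{v_1}{v_2}\ge\frac{c\,e^{aT-a^2/2}}{8\nu T^2}\ge\frac{c\,\nu^\epsilon}{8T^2}\to\infty,$$

so $v/L\to1$.

*Lower bound.* If $\tau_{\rm d}\le(1+4\epsilon)\sqrt{2\log\nu}$, use (2). Otherwise $\zeta=\xi$. Put $a=(1+\epsilon)\xi$, $t=(1-\epsilon)\tau_{\rm d}$, and $\theta=(\log\nu)^{-1/2}$. Then $t\ge a/(1-\theta)$ for large $\nu$, and $\Lambda=e^{at-a^2/2}\le\nu^{1-\epsilon^2}$.

Let $F$ be diagonal and $\rho$-efficient. Now put $M\triangleq R(F)/S$; we may assume $M\le\tau_{\rm d}^2$. Fewer than $S$ of the $f_j$ have scalar worst-case MSE above $M$. Among the other indices, let $K$ consist of the $S$ with the smallest $v(f_j;0)$.

At $x=a1_K$, efficiency together with (4) and (6) gives $v_1\ge cv_2/\rho$. Also $v_2\ge(N-2S)\max_{j\in K}v(f_j;0)$. So for some $j\in K$, the function $G=f_j-\mathsf E_0f_j$ satisfies

$$\|G\|_a^2\ge\frac{c(\nu-2)}\rho\,\|G\|_0^2.$$

Apply (12) with $k=A=1$ and $W=G^2$. Since $\Lambda=o(\nu)$, we obtain $\log\|G\|_0^2\le-t^2/2+o(\tau_{\rm d}^2)$.

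On the other hand, at one of the points $z=\pm(\sqrt M+1)$ we have $|\mathsf E_zG|\ge1$ and $\|G\|_z\le3\sqrt M+1$. By (11), $\log\|G\|_0^2\ge-M/2-o(\tau_{\rm d}^2)$. Hence $M\ge t^2-o(\tau_{\rm d}^2)$. Letting $\epsilon\to0$ completes the proof. ∎

We add two comments, both for fixed $\rho>1$.

1.) For fixed $S$, $R_\rho^{\rm d}\sim SR_\rho$. The coupling between entries in (20) thus saves a factor $S$.

2.) For $S=N^{\beta+o(1)}$ with $0<\beta\le2/3$, the ratio of $R_\rho^{\rm d}$ to the minimax risk tends to

$$\frac{(2-\beta)^2}{8\beta(1-\beta)}.$$

In general, the ratio tends to 1 if and only if $\zeta^2\sim2\log\nu$, i.e., $S\ge N^{2/3-o(1)}$. For unrestricted estimators, the corresponding sparsity threshold is only of order $\log N/\log\log N$.

## VI. Numerical Results

The effect is visible at moderate sizes. For $S=1$, hard thresholding, and a signal whose nonzero entry is $a$, (4) reads

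$$v=v(h_T;a)+(N-1)\omega_T,\qquad L=v(h_T;a)+e^{-a^2}(N-1)\omega_T.$$

Evaluating the truncated Gaussian moments gives the following rounded values.

| $N$ | $T$ | $a$ | $v$ | $L$ | $v/L$ |
|---|---|---|---|---|---|
| 5 | 4 | 1.5 | 0.120 | 0.116 | 1.03 |
| 3,000 | 4 | 1.5 | 3.52 | 0.474 | 7.4 |
| 250,000 | 5 | 2 | 3.90 | 0.108 | 36 |

The first row is the setting of [1], where $T$ is more than twice $\sqrt{2\log N}$. In the other rows $T\approx\sqrt{2\log N}$, the asymptotically minimax level, and the variance is far above the bound.

## VII. Conclusion

In the SSNM with $N/S\to\infty$, we determined to first order the smallest worst-case MSE compatible with staying within a factor $\rho\ge\rho_0>1$ of the Barankin bound. For fixed $\rho$, this requirement is asymptotically free exactly when $S\log S/\log N\to\infty$, and for diagonal estimators exactly when $S\ge N^{2/3-o(1)}$. For fixed $S$, no choice of bias function lets an asymptotically minimax estimator stay within a factor $N^r$ of its Barankin bound if $r<6-4\sqrt2$. The cases of $S$ proportional to $N$ and of $\rho\to1$ are not covered by the theorems.
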